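# The Implicit Objective of Decentralized Composite Federated Learning with Gradient Tracking and Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient tracking is added to local-update methods to remove client drift. We show that it can also create drift, even among identical clients with a strongly convex objective. We study DEPOSITUM, a recent method that combines momentum tracking, local updates and a weakly convex regularizer, and ask what it optimizes when the communication period is long. For least-squares losses with a common Hessian and small gradient noise, its iterates almost surely settle near the local minimizers of an explicit objective, whose consensus penalty vanishes as the momentum parameter tends to one. This yields a sharp threshold on the concavity of the regularizer. Below it, the method converges linearly to the solution, up to the noise level. Above it, the clients can split permanently, and the bias of their average does not vanish with the noise. For heterogeneous nonquadratic losses, we give an explicit period beyond which the solution is unstable. Moving a quadratic term from the losses to the regularizer repairs the long-period behavior at no extra cost.

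**Index Terms**—Decentralized federated learning, Weakly convex regularization, Gradient tracking, Momentum method, Implicit bias

## I. Introduction

In decentralized federated learning, clients save communication by taking several local steps between exchanges with their neighbors. These steps pull each client toward its own minimizer. Gradient tracking cancels the pull, so that the global solution is a fixed point for every number of local steps.

Zhou et al. [1] apply this principle to the composite problem

$$\min_{x\in\mathbb R^d}\ \phi(x)=f(x)+\beta h(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

where each $f_i$ is $L$-smooth and $h$ is $\rho$-weakly convex. Their method, DEPOSITUM, tracks a momentum estimate with parameter $\gamma$ and communicates once every $T_0$ iterations. Its guarantee requires a stepsize with $\alpha L=\mathcal O((1-\lambda)^2/T_0^2)$, where $1-\lambda$ is the spectral gap. Under this condition the clients barely move between exchanges.

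Suppose instead that the stepsize is kept and the period is lengthened. *What does the method then optimize?* One expects the answer to be $\phi$, at least when $\phi$ is strongly convex and the clients are alike. We show that, for quadratic losses with a common Hessian $H$ and mixing weights $w_{ij}$, the answer is

$$\Psi(\mathbf x)=nf(\bar x)+\beta\sum_{i=1}^n h(x_i)+\frac{\theta}{2}\sum_{i<j}w_{ij}\|x_i-x_j\|_H^2 . \tag{2}$$

Here $\theta=1-\gamma$ for Polyak momentum and $\theta=1-\gamma^2$ for Nesterov momentum. The loss sees only the average model, whereas the regularizer is charged to each client. A concave penalty therefore rewards disagreement, and only the last term resists it.

**Related Work.** Gradient tracking [2] has been combined with local steps [3], [4] and with momentum [5]. For smooth problems, Huang and Pu [6] combine all three. They update the momentum once per round, and observe that updating it at every step would spoil their acceleration mechanism. The normal-map methods of [7] allow weakly convex regularizers but communicate at every iteration. Like [1], these works give sufficient conditions for convergence.

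The closest results concern methods without drift correction. Local steps on heterogeneous clients have incorrect fixed points [8] and minimize a surrogate loss [9], [10]. Decentralized proximal gradient descent minimizes a penalized objective [11]. In composite problems, averaging can destroy sparsity [12], and postponing the proximal step can move the fixed points [13]. Among corrected methods, SCAFFOLD has a stationary bias caused by noise [14]. DANE [15] can fail when the Hessians differ, but solves quadratics with a common Hessian in one round. The bias found here needs no heterogeneity, survives as the noise vanishes, and is caused by the correction itself. To our knowledge it has not been described before.

Our proofs use difference-of-convex duality [16], Ruelle's view of attractors under small random perturbations [17], the Łojasiewicz length argument [18], [19], and the structure of overdamped matrix pencils [20]. Transferring curvature between a penalty and a loss is a known device [21], and the choice of split is known to affect centralized methods [22], [23].

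**Contributions.** The following results hold for both momentum variants and for any connected graph.

- We identify the implicit objective (2) and prove that the iterates almost surely settle near its local minimizers (Theorem 1).
- For $m$-strongly convex losses with a common Hessian, we show that $\beta\rho=\theta(1-\lambda_2)m$ is the sharp threshold for exactness at long periods (Theorem 2). Far above it, the minimax concave penalty acts on the average model like an $\ell_0$ penalty (Corollary 1).
- For heterogeneous nonquadratic losses, we prove instability at explicit finite periods (Theorem 3). At high momentum, the weak-convexity condition of [1] is thus necessary up to a constant, even on strongly convex problems.
- We give a repair that changes only how $\phi$ is split (Corollary 2).

**Notation.** Bold vectors stack client variables, $\bar x$ is their average, and $\mathbf J$ is the averaging matrix. We write $\nabla\mathbf f(\mathbf x)=[\nabla f_1(x_1);\dots;\nabla f_n(x_n)]$, $\|x\|_A^2=x^\top Ax$, and $\mathcal R=\ker\mathbf J$. The letter $C$ denotes constants that may depend on the problem, the network, $\alpha$, $\gamma$ and the initial model. They never depend on $T_0$, the noise level or the iteration.

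## II. Problem Formulation and Preliminaries

There are $n\ge2$ clients on a connected graph. The mixing matrix $W=[w_{ij}]$ is symmetric and stochastic with a positive diagonal, so its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Put $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$, $\mathbf W=W\otimes I_d$ and $\mathbf D=\mathbf I-\mathbf W$. The matrix $\mathbf D$ is positive definite on $\mathcal R$, and $\mathbf D^{-1}$ denotes its inverse there.

**DEPOSITUM.** Let $\mathbf W^t=\mathbf W$ when $T_0$ divides $t$, and $\mathbf W^t=\mathbf I$ otherwise. Let $\mathrm{prox}\{u\}=\arg\min_x\{\beta h(x)+\frac1{2\alpha}\|x-u\|^2\}$, applied to each client. With $\gamma\in[0,1)$ and $\theta$ as in (2), both variants in [1] read

$$\begin{aligned}
\hat{\mathbf x}^{t+1}&=\mathrm{prox}\{\mathbf x^t-\alpha\mathbf y^t\}, & \mathbf x^{t+1}&=\mathbf W^t\hat{\mathbf x}^{t+1},\\
\boldsymbol\mu^{t+1}&=\gamma\boldsymbol\mu^t+(1-\gamma)\mathbf g^{t+1}, & \boldsymbol\nu^{t+1}&=(1-\theta)\boldsymbol\mu^t+\theta\mathbf g^{t+1},\\
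\mathbf y^{t+1}&=\mathbf W^t(\mathbf y^t+\boldsymbol\nu^{t+1}-\boldsymbol\nu^t).
\end{aligned}\tag{3}$$

Here $g_i^t$ estimates $\nabla f_i(x_i^t)$. The initialization is $x_i^0=x_0$, $\mu_i^0=\nu_i^0=g_i^0$ and $y_i^0=\bar g^0$.

**Correction Form.** As in [3], [4], we work with the correction $\mathbf c^t=\mathbf y^t-\boldsymbol\nu^t\in\mathcal R$. It is constant during local updates, and a communication step gives

$$\mathbf c^{t+1}=\mathbf c^t-\mathbf D(\mathbf c^t+\boldsymbol\nu^{t+1}). \tag{4}$$

**Minimax Concave Penalty.** The MCP [24] of width $\omega>0$ is $h(x)=\sum_k h_0(x_k)$, where $h_0(u)=\rho\omega|u|-\rho u^2/2$ for $|u|\le\omega$ and $h_0(u)=\rho\omega^2/2$ otherwise.

## III. Development of the Implicit Objective

We deliberately consider benign problems. The stepsize bound below is the period-free bound already imposed in [1, Theorem 1].

**Assumption 1.** Each $f_i$ is $L$-smooth and $m$-strongly convex. The function $h$ is proper and closed, and $h+\frac\rho2\|\cdot\|^2$ is convex. Moreover,

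$$\kappa:=m-\beta\rho>0,\qquad 0<\alpha L\le(1-\gamma)/24 .$$

Thus $\phi$ is strongly convex, with minimizer $x^*$. Let $\mathbf x^*=\mathbf 1\otimes x^*$ and $c_i^*=\nabla f(x^*)-\nabla f_i(x^*)$. The *optimal state* is $\mathbf x=\mathbf x^*$, $\boldsymbol\mu=\boldsymbol\nu=\nabla\mathbf f(\mathbf x^*)$, $\mathbf c=\mathbf c^*$. Every noiseless step of (3) fixes it.

**Assumption 2.**

i. Up to constants, $f_i(x)=\frac12\|x-b_i\|_H^2$, where $H$ has smallest eigenvalue $m$. We write $b=\frac1n\sum_i b_i$.

ii. $\theta(1-\lambda_n)<1$. This always holds if $\gamma\ge1/2$.

iii. $g_i^t=\nabla f_i(x_i^t)+\sigma\xi_i^t$ with $\sigma\in[0,1]$. The $\xi_i^t$ are i.i.d. with mean zero, and their support is the closed unit ball.

Under Assumption 2, define

$$\mathbf H=I_n\otimes H,\qquad \mathbf Q=(\mathbf I-\mathbf J-\theta\mathbf D)\mathbf H,\qquad \Phi(\mathbf x)=\sum_i\phi(x_i).$$

The matrices $\mathbf H$, $\mathbf D$ and $\mathbf Q$ commute. The matrix $\mathbf Q$ is positive definite on $\mathcal R$ and zero on $\mathcal R^\perp$. We may therefore write $\mathbf c=\mathbf c^*-\mathbf Q\mathbf v$ with a unique $\mathbf v\in\mathcal R$.

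Since $\nabla f_i+c_i^*=\nabla f$, the local updates aim at

$$X(\mathbf v)=\arg\min_{\mathbf x}\{\Phi(\mathbf x)-\langle\mathbf Q\mathbf v,\mathbf x\rangle\}. \tag{5}$$

The map $X$ is Lipschitz by strong convexity, and $X(\mathbf 0)=\mathbf x^*$. The equilibrium of $\mathbf s=(\mathbf x,\boldsymbol\mu,\boldsymbol\nu)$ under noiseless local updates is $\mathbf s^\circ(\mathbf v)=(X,\nabla\mathbf f(X),\nabla\mathbf f(X))$, with $X=X(\mathbf v)$.

Now perform one communication step from $\mathbf s^\circ(\mathbf v)$, with gradient noise $\sigma\boldsymbol\xi$. The new model is $\mathbf WX$, and the new momentum is $\boldsymbol\nu^+=(1-\theta)\nabla\mathbf f(X)+\theta\nabla\mathbf f(\mathbf WX)+\theta\sigma\boldsymbol\xi$. Hence

$$\mathbf c+\boldsymbol\nu^+=-\mathbf Q\mathbf v+\mathbf H[(\mathbf I-\theta\mathbf D)X-\mathbf 1\otimes b]+\theta\sigma\boldsymbol\xi .$$

Substitution into (4) yields

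$$\mathbf v^+=\Gamma(\mathbf v)+\theta\sigma\mathbf Q^{-1}\mathbf D\boldsymbol\xi,\qquad \Gamma(\mathbf v):=\mathbf v+\mathbf D(X(\mathbf v)-\mathbf v). \tag{6}$$

Finally, the identity $\sum_i f(x_i)=nf(\bar x)+\frac12\mathbf x^\top(\mathbf I-\mathbf J)\mathbf H\mathbf x$ shows that

$$\Psi(\mathbf x)=\Phi(\mathbf x)-\tfrac12\|\mathbf x\|_{\mathbf Q}^2 . \tag{7}$$

Thus $\Gamma$ is a relaxed difference-of-convex iteration for $\Psi$.

**Remark 1.** The momentum buffer remembers gradients taken at the unmixed models. The tracker mistakes their differences for data heterogeneity and cancels them. This removes most of the force with which the loss pulls the clients together. The regularizer is not tracked, so its concavity remains in full.

## IV. Theoretical Analysis

All proofs are in the supplementary material. Let $\hat{\mathbf x}_r$, $\mathbf s_r$, $\mathbf v_r$ and $\boldsymbol\xi_r$ denote the variables with iteration index $rT_0+1$. In particular, $\hat{\mathbf x}_r$ collects the models transmitted in communication phase $r$. Put

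$$\Delta_r=\|\mathbf s_r-\mathbf s^\circ(\mathbf v_r)\|,\qquad \varpi=e^{-\alpha\kappa T_0/10}.$$

The first result shows that (6) describes the algorithm up to the local noise and an error exponentially small in $T_0$.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold. Let $\sigma_r\le\sigma$ be the largest gradient error in the $T_0-1$ local updates after phase $r$. Then

$$\|\hat{\mathbf x}_{r+1}-X(\mathbf v_r)\|+\|\mathbf v_{r+1}-\Gamma(\mathbf v_r)-\theta\sigma\mathbf Q^{-1}\mathbf D\boldsymbol\xi_{r+1}\|\le C(\varpi\Delta_r+\sigma_r), \tag{8}$$

$$\Delta_{r+1}\le C(\|\mathbf v_r\|+\varpi\Delta_r+\sigma). \tag{9}$$

To study $\Gamma$, define on $\mathcal R$ the potential

$$V(\mathbf v)=\min_{\mathbf x}\{\Psi(\mathbf x)+\tfrac12\|\mathbf x-\mathbf v\|_{\mathbf Q}^2\}.$$

**Lemma 1.** Under Assumptions 1 and 2, $\nabla V(\mathbf v)=\mathbf Q(\mathbf v-X(\mathbf v))$ and

$$V(\Gamma(\mathbf v))\le V(\mathbf v)-\frac{1-\lambda^2}{2}\|X(\mathbf v)-\mathbf v\|_{\mathbf Q}^2 . \tag{10}$$

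If $\mathbf v$ is a local minimizer of $V$, then $X(\mathbf v)$ is a local minimizer of $\Psi$.

Descent alone does not answer our question, because $\mathbf x^*$ is always a critical point of $\Psi$. The next theorem excludes all critical points other than local minimizers, with no nondegeneracy assumption. Its hypothesis on $h$ covers the $\ell_1$ norm, MCP and SCAD.

**Theorem 1 (Implicit Objective).** Suppose that Assumptions 1 and 2 hold, and that $h$ is semialgebraic and bounded below. Let $\mathcal M$ be the set of local minimizers of $\Psi$. For every $x_0$ and $\varepsilon>0$ there is $\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0]$ there is $T_*$ such that, for every $T_0\ge T_*$,

$$\limsup_{r\to\infty}\ \mathrm{dist}(\hat{\mathbf x}_r,\mathcal M)\le\varepsilon\qquad\text{almost surely}.$$

The theorem applies even when $x_0=x^*$. We next determine when the method is exact.

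**Theorem 2 (Sharp Threshold).** Suppose that Assumptions 1 and 2 hold.

i. If $\beta\rho<\theta(1-\lambda_2)m$, then for all sufficiently large $T_0$ and all $r\ge0$,

$$\|\hat{\mathbf x}_{r+1}-\mathbf x^*\|\le C(\vartheta+C\sqrt\varpi)^r+C\sigma,$$

where

$$\vartheta=\max\Big\{-\lambda_n,\ 1-(1-\lambda_2)\frac{\theta(1-\lambda_2)m-\beta\rho}{m-\beta\rho}\Big\}<1 .$$

ii. If $\beta\rho>\theta(1-\lambda_2)m$ and $h$ is the MCP, then there are identical losses with Hessian $H$ for which $\mathrm{dist}(\mathbf x^*,\mathcal M)\ge\omega/2$. Hence, in the regime of Theorem 1 with $\varepsilon=\omega/4$, we have $\liminf_r\|\hat{\mathbf x}_r-\mathbf x^*\|\ge\omega/4$ almost surely.

Strong convexity of $\phi$ needs only $\beta\rho<m$. The method loses one factor to the network and another to momentum, and exact averaging removes only the first. The failure in (ii) is due to tracking. If the correction is frozen at zero, the proof of (9) gives $\Delta_{r+1}\le C(\varpi\Delta_r+\sigma)$, so for long periods the same clients approach $x^*$ up to $\mathcal O(\sigma)$.

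Averaging the split models does not recover the solution.

**Corollary 1 (MCP Loses Its Shrinkage).** Suppose that Assumptions 1 and 2 hold, $h$ is the MCP, and $\beta\rho>\theta(1-\lambda_n)L$. Let $\mathbf x\in\mathcal M$. For each coordinate $k$, at most one client has $0<|x_{ik}|<\omega$, and

$$|\bar x_k|<\frac\omega n\qquad\text{or}\qquad|\partial_kf(\bar x)|\le\tfrac12\sqrt{n\theta L}\,\|b\|_H . \tag{11}$$

In particular, if $0<|x_k^*|<\omega$, then

$$\|\bar x-x^*\|\ge\min\Big\{|x_k^*|-\frac\omega n,\ \frac{\beta\rho(\omega-|x_k^*|)-\frac12\sqrt{n\theta L}\,\|b\|_H}{L}\Big\}.$$

For large $n$ and small $n\theta$, (11) says that every coordinate is nearly zero or nearly unpenalized. This is an approximate form of the stationarity condition for $\ell_0$-penalized least squares.

We now drop Assumption 2 and turn to explicit periods.

**Definition 1 (Regular Solution).** Let $h(x)=\sum_kh_0(x_k)$ be separable, and let each $f_i$ be $C^2$ near $x^*$. Coordinate $k$ is *free* if $h_0$ is $C^2$ near $x_k^*$ and $h_0''(x_k^*)\le0$. It is *pinned* if $-\partial_kf(x^*)$ lies in the interior of $\beta\partial h_0(x_k^*)$. We call $x^*$ *regular* if every coordinate is free or pinned and at least one is free. In that case, $\rho_*$ denotes the largest value of $-h_0''(x_k^*)$ over the free coordinates.

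At a regular solution, the noiseless map $(\mathbf s_r,\mathbf c_r)\mapsto(\mathbf s_{r+1},\mathbf c_{r+1})$, with $\mathbf c_r\in\mathcal R$, is $C^1$ near the optimal state. We call it the *round map*.

**Theorem 3 (Instability at Finite Periods).** Suppose that Assumption 1 holds and $x^*$ is regular. If

$$\beta\rho_*>(1-\lambda_2)\Big(\theta L+\frac{4}{\alpha T_0}\Big), \tag{12}$$

then the Jacobian of the round map at the optimal state has a real eigenvalue larger than one. The optimal state is therefore unstable.

The analysis in [1] assumes $\alpha\beta\rho<1-\lambda^{1/(2T_0)}$. Suppose that $\lambda=\lambda_2$ and $\beta\rho_*=\beta\rho\ge2\theta(1-\lambda)L$. Since $1-\lambda^{1/(2T_0)}\ge(1-\lambda)/(2T_0)$, violating that condition by more than a factor of 16 implies (12). It is therefore necessary, up to this factor, on every such instance.

Theorem 2 also suggests a repair. Run the same algorithm on the split

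$$\tilde f_i=f_i-\frac{\beta\rho}{2}\|\cdot\|^2,\qquad \tilde h=h+\frac\rho2\|\cdot\|^2 . \tag{13}$$

The objective and the message sizes are unchanged. The new proximal map at $u$ is the old one at $u/(1+\alpha\beta\rho)$, with stepsize $\alpha/(1+\alpha\beta\rho)$.

**Corollary 2 (Repair).** Suppose that Assumption 1 holds and DEPOSITUM is run on (13).

i. Under Assumption 2, the conclusion of Theorem 2(i) holds for every $\beta\rho<m$, with $\vartheta=\max\{-\lambda_n,\,1-\theta(1-\lambda_2)^2\}$.

ii. If $x^*$ is regular for the original split and $\theta\le\kappa/(2L)$, then the optimal state is locally exponentially stable for the round map, for all sufficiently large $T_0$.

Consequently, on any regular instance with $\rho_*>0$, at high momentum and long periods, the same parameters make the solution unstable under one split and stable under the other.

## V. Numerical Example

The following example can be solved by hand. Take two identical clients with exact averaging, $d=1$, and $f_i(x)=\frac12(x-\frac32)^2$. Let $\beta=1$, and let $h$ be the MCP with $\rho=\frac12$ and $\omega=2$. Then $x^*=1$ and

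$$\Psi=(\bar x-\tfrac32)^2+h(x_1)+h(x_2)+\tfrac\theta4(x_1-x_2)^2 .$$

**Local Minimizers.** Let $\theta<1/3$. Suppose that both models are nonzero and $|x_2|<2$. Near such a point, $\Psi$ lies below a tangent quadratic with Hessian $\frac12\left[\begin{smallmatrix}1+\theta&1-\theta\\1-\theta&\theta\end{smallmatrix}\right]$. Its determinant is $(3\theta-1)/4<0$, so the point is not a local minimizer. If both $|x_i|\ge2$, stationarity gives $x_1=x_2=3/2$, a contradiction. The origin is not stationary.

Thus exactly one model is zero. The other solves $\frac{1+\theta}2u+h'(u)=\frac32$, whose only root is $u=3/(1+\theta)$. Since $\Psi$ is symmetric and attains its minimum, $\mathcal M=\{(u,0),(0,u)\}$.

**Splitting.** For Polyak momentum with $\gamma=0.9$, the limiting map $\Gamma$ produces the following transmitted models from a small initial disagreement.

| Phase | 0 | 1 | 2 | 3 | 4 | 5 | $\infty$ |
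|---|---|---|---|---|---|---|---|
| Client 1 | 1.100 | 1.180 | 1.324 | 1.583 | 2.025 | 2.411 | $30/11$ |
| Client 2 | 0.900 | 0.820 | 0.676 | 0.417 | 0 | 0 | 0 |

The synchronized model tends to $15/11$, although the only stationary point of $\phi$ is $1$.

**Effect of the Momentum Variant.** At $\gamma=0.7$, Polyak momentum has $\theta=0.3$, and the synchronized model settles near $15/13$. Nesterov momentum has $\theta=0.51>\beta\rho$, so by Theorem 2 it converges to $1$ up to the noise level.

## VI. Conclusion

With long communication periods and a common Hessian, DEPOSITUM locally minimizes (2) rather than (1). It is guaranteed to solve (1) below the threshold $\beta\rho=\theta(1-\lambda_2)m$, and can fail at every value above it. None of this contradicts the convergence theorem of [1], whose conditions exclude these periods.

Three limitations remain. The period $T_*$ in Theorem 1 is not explicit. For unequal Hessians we prove instability and a local repair, but do not identify the limit. We also do not prove that the repair works at intermediate periods.

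# Supplementary Material

## A. Technical Preliminaries

**Lemma A.1.** Suppose that Assumption 1 holds. Let client $i$ perform local updates with a fixed correction $c$ and gradient errors of norm at most $\sigma'$. Let $x^\circ$ minimize $\psi=f_i+\langle c,\cdot\rangle+\beta h$, and put $s^\circ=(x^\circ,\nabla f_i(x^\circ),\nabla f_i(x^\circ))$. Then $s^t=(x^t,\mu^t,\nu^t)$ satisfies

$$\|s^t-s^\circ\|\le C\big(e^{-\alpha\kappa t/10}\|s^0-s^\circ\|+\sigma'\big),$$

where $C$ does not depend on $c$ or $s^0$.

*Proof.* Write

$$u^t=x^{t+1}-x^t,\quad a^t=\mu^t-\nabla f_i(x^t),\quad e^t=\nu^t-\nabla f_i(x^t),\quad \psi^t=\psi(x^t)-\psi(x^\circ).$$

The proximal step gives $-u^t/\alpha-\nu^t-c\in\beta\partial h(x^{t+1})$. By weak convexity, smoothness and $\beta\rho\le L\le1/(24\alpha)$,

$$\psi^{t+1}\le\psi^t-\Big(\frac1\alpha-L\Big)\|u^t\|^2-\langle e^t,u^t\rangle\le\psi^t-\frac{2}{3\alpha}\|u^t\|^2+\alpha\|e^t\|^2. \tag{A.1}$$

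Also $\nabla f_i(x^{t+1})-\nabla f_i(x^t)-e^t-u^t/\alpha\in\partial\psi(x^{t+1})$. Since $\psi$ is $\kappa$-strongly convex,

$$\kappa\psi^{t+1}\le\frac12\Big(\frac{25}{24\alpha}\|u^t\|+\|e^t\|\Big)^2\le\frac{4}{3\alpha^2}\|u^t\|^2+\|e^t\|^2. \tag{A.2}$$

The momentum recursion gives $\|a^{t+1}\|\le\gamma\|a^t\|+L\|u^t\|+(1-\gamma)\sigma'$, so

$$\|a^{t+1}\|^2\le\gamma\|a^t\|^2+\frac{2L^2}{1-\gamma}\|u^t\|^2+2\sigma'^2. \tag{A.3}$$

For $t\ge1$, both variants satisfy $\|e^t\|\le\|a^t\|+\sigma'$, and hence $\frac54\|e^t\|^2\le2\|a^t\|^2+C\sigma'^2$.

Let $w=3\alpha/(1-\gamma)$. Add (A.1), $\alpha/4$ times (A.2), and $w$ times (A.3). The coefficient of $\|u^t\|^2$ is at most $(-\frac23+\frac13+\frac1{96})/\alpha<0$. Therefore

$$(1+\alpha\kappa/4)\psi^{t+1}+w\|a^{t+1}\|^2\le\psi^t+(w-\alpha)\|a^t\|^2+C\sigma'^2\qquad(t\ge1).$$

Put $U^t=\psi^t+(w-\alpha)\|a^t\|^2$. Since $w/(w-\alpha)\ge1+\alpha\kappa/4\ge e^{\alpha\kappa/5}$, we obtain $U^{t+1}\le e^{-\alpha\kappa/5}U^t+C\sigma'^2$.

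The proximal map is Lipschitz, so (A.2) and (A.3) at $t=0$ give $U^1\le C(\|s^0-s^\circ\|^2+\sigma'^2)$. Finally, strong convexity gives $\|s^t-s^\circ\|^2\le C(U^t+\sigma'^2)$ for $t\ge1$. ∎

**Lemma A.2.** Let $\alpha L\le(1-\gamma)/24$. Let $H$ and $G$ be symmetric matrices with $H\preceq LI$ and $-H\prec G\preceq0$. Put

$$R=I+\alpha G,\qquad F(z)=\theta+\frac{(1-\theta)(1-\gamma)}{z-\gamma},\qquad P(z)=zR-I+\alpha F(z)H,$$

and expand $zP(z)^{-1}=\sum_{k\ge0}S_kz^{-k}$ at infinity. Then the $S_k$ are symmetric, decay geometrically, and satisfy $\alpha\sum_kS_k=(H+G)^{-1}$. Moreover,

$$\sum_{k\ge1}R(S_{kT_0}-S_{kT_0+1})R\preceq\frac4{T_0}I. \tag{A.4}$$

*Proof.* Let $K=[\alpha(1-\theta)(1-\gamma)H]^{1/2}$. By the Schur complement formula, $P(z)^{-1}$ is the upper left block of the inverse of

$$\mathcal A(z)=\begin{bmatrix}zR-I+\alpha\theta H&K\\K&(\gamma-z)I\end{bmatrix}=(z-z_0)\mathcal B-\mathcal N,$$

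where $z_0=(1+\gamma)/2$, $\mathcal B=\mathrm{diag}(R,-I)$ and $\mathcal N=-\mathcal A(z_0)$. We have

$$\Big\|\mathcal N-\frac{1-\gamma}2I\Big\|\le\alpha\|z_0G+\theta H\|+\|K\|\le(1-\gamma)\Big(\frac1{24}+\frac1{\sqrt{24}}\Big)<\frac{1-\gamma}4 .$$

Thus $\mathcal N\succ0$ and $\|\mathcal N\|\|\mathcal N^{-1}\|\le3$.

Diagonalize $Y=\mathcal N^{1/2}\mathcal B^{-1}\mathcal N^{1/2}=\sum_{j\ge1}\eta_je_je_j^\top$ with orthonormal $e_j$. Then

$$P(z)^{-1}=\sum_{j\ge1}\frac{E_j}{z-z_j},\qquad z_j=z_0+\eta_j,$$

where $E_j$ is the upper left block of $\eta_j\mathcal N^{-1/2}e_je_j^\top\mathcal N^{-1/2}$. Each $E_j$ is semidefinite with the sign of $\eta_j$. Since $\|\mathcal B^{-1}\|\le24/23$,

$$\sum_{\eta_j>0}E_j\preceq\|Y\|\|\mathcal N^{-1}\|I\preceq4I .$$

For $z<0$ we have $P(z)\preceq-I+\alpha\theta H\prec0$. For $z\ge1$ we have

$$P(z)=\alpha(H+G)+(z-1)\Big[R-\frac{\alpha(1-\theta)H}{z-\gamma}\Big]\succ0 .$$

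So $\mathcal A(z)$ is invertible in both ranges, and every $z_j$ lies in $[0,1)$.

The first claims now follow from $S_k=\sum_jz_j^kE_j$ and $\sum_kS_k=P(1)^{-1}$. The left side of (A.4) equals

$$\sum_j\frac{z_j^{T_0}}{1+z_j+\dots+z_j^{T_0-1}}\,RE_jR .$$

Each scalar factor lies in $[0,1/T_0]$, and $\|R\|\le1$. Dropping the negative semidefinite terms proves (A.4). ∎

We also use the following published result.

**Lemma A.3** ([19, Theorem 3.1]). Let $V$ be a semialgebraic $C^1$ function and $\mathbf v'$ a critical point. There are $\varsigma\in(0,1)$ and $C$ such that $|V(\mathbf v)-V(\mathbf v')|^\varsigma\le C\|\nabla V(\mathbf v)\|$ for all $\mathbf v$ near $\mathbf v'$.

## B. Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* By Lemma A.1, the state just before phase $r+1$ is within $C(\varpi\Delta_r+\sigma_r)$ of $\mathbf s^\circ(\mathbf v_r)$. A communication step is Lipschitz in the state, the correction and the noise. Started exactly at $\mathbf s^\circ(\mathbf v_r)$, it transmits $X(\mathbf v_r)$ and produces (6). This proves (8).

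The map $\mathbf s^\circ$ is Lipschitz. So the full state before the step is within $C(\|\mathbf v_r\|+\varpi\Delta_r+\sigma)$ of the optimal state. The noiseless step fixes the optimal state, so a bound of the same form holds afterwards. Using the Lipschitz continuity of $\mathbf s^\circ$ once more gives (9). ∎

*Proof of Lemma 1.* By (7), the minimum defining $V$ is attained at $X=X(\mathbf v)$, and

$$V(\mathbf v)=\tfrac12\|\mathbf v\|_{\mathbf Q}^2-\Phi^*(\mathbf Q\mathbf v), \tag{B.1}$$

where $\Phi^*$ is the convex conjugate. This gives the gradient formula.

Next, $X-\Gamma(\mathbf v)=\mathbf W(X-\mathbf v)$ and $\mathbf W\mathbf Q\mathbf W\preceq\lambda^2\mathbf Q$. Hence

$$V(\Gamma(\mathbf v))\le\Psi(X)+\frac{\lambda^2}2\|X-\mathbf v\|_{\mathbf Q}^2,$$

which is (10).

If $\mathbf v$ is a local minimizer of $V$, then $\mathbf v=(\mathbf I-\mathbf J)X$ and $V(\mathbf v)=\Psi(X)$. For $\mathbf x$ near $X$, it follows that $\Psi(\mathbf x)\ge V((\mathbf I-\mathbf J)\mathbf x)\ge V(\mathbf v)=\Psi(X)$. ∎

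## C. Proof of Theorem 1

The quadratic part of (2) is strongly convex and $h$ is bounded below. So $\Psi$, and hence $V$, is bounded below and coercive. The function $V$ is also semialgebraic.

Choose $\varepsilon'>0$ such that $X$ maps points at distance less than $\varepsilon'$ to points at distance at most $\varepsilon/2$. Let $\mathcal U$ be the open $\varepsilon'$-neighborhood of the set of local minimizers of $V$.

**Step 1: Levels.** By Lemma A.3 and compactness, each sublevel set of $V$ carries finitely many critical values. The vector $\mathbf v_0$ and the number $\Delta_0$ are bounded uniformly over the noise, $\sigma$ and $T_0$. Fix a noncritical value $M$ above all possible values of $V(\mathbf v_0)$, and let $V_1<\dots<V_J$ be the critical values below $M$. By (10), along every $\Gamma$-orbit in $\mathcal K=\{V\le M\}$ the gradient tends to zero and $V$ decreases to some $V_j$.

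Consider an orbit $\mathbf u_k$ that stays in $\{V_j\le V\le V_j+\tau\}$. For small $\tau$, compactness and Lemma A.3 give $(V-V_j)^\varsigma\le C\|\nabla V\|$ on this set, for some $\varsigma\in(0,1)$. By (10),

$$\|\nabla V(\mathbf u_k)\|\,\|\mathbf u_{k+1}-\mathbf u_k\|\le C[V(\mathbf u_k)-V(\mathbf u_{k+1})].$$

If $V(\mathbf u_k)=V_j$, the orbit is constant from then on. Otherwise, concavity of $u\mapsto u^{1-\varsigma}$ yields

$$\|\mathbf u_{k+1}-\mathbf u_k\|\le C\big[(V(\mathbf u_k)-V_j)^{1-\varsigma}-(V(\mathbf u_{k+1})-V_j)^{1-\varsigma}\big].$$

The orbit therefore has length at most $C\tau^{1-\varsigma}$.

Fix $\tau$ so small that these lengths are below $\varepsilon'$, and that $M_j=V_j+\tau$ satisfies $M_j<V_{j+1}$ for $j<J$ and $M_J<M$. Put $M_{J+1}=M$. The *level* of $\mathbf v\in\mathcal K$ is the least $j$ with $V(\mathbf v)\le M_j$.

**Step 2: The level never increases.** Each $M_j$ is noncritical. So $\Gamma$ maps the compact set $\{V\le M_j\}$ into the open set $\{V<M_j\}$. There is thus $\eta_0>0$ such that a step of $\Gamma$ with error at most $\eta_0$ cannot leave any of these sets.

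With $C$ from (9), choose a deterministic $\bar\Delta$ that bounds $\Delta_0$ and is at least $2C(1+\max_{\mathcal K}\|\mathbf v\|)$. If $\sigma\le\sigma_0$, with $\sigma_0$ and $\varpi$ small enough, induction using (8) and (9) gives, for all $r$,

$$\mathbf v_r\in\mathcal K,\quad\Delta_r\le\bar\Delta,\quad\|\mathbf v_{r+1}-\Gamma(\mathbf v_r)\|\le\eta_0,\quad\|\hat{\mathbf x}_{r+1}-X(\mathbf v_r)\|\le\varepsilon/2. \tag{C.1}$$

**Step 3: Outside $\mathcal U$, a lower level is reachable.** Fix $\sigma\in(0,\sigma_0]$. The support of $\theta\sigma\mathbf Q^{-1}\mathbf D\boldsymbol\xi$ contains a ball of some radius $\delta>0$ about the origin of $\mathcal R$. A *chain* is a finite sequence $\mathbf u_{k+1}=\Gamma(\mathbf u_k)+\mathbf d_k$ with $\mathbf d_k\in\mathcal R$ and $\|\mathbf d_k\|<\delta$.

Let $V(\mathbf v)\le M_j$ and $\mathbf v\notin\mathcal U$. We claim that $j\ge2$ and that some chain leads from $\mathbf v$ into $\{V<M_{j-1}\}$.

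Along the orbit of $\mathbf v$, the function $V$ tends to some $V_l$ with $l\le j$. If $l<j$, an initial segment of the orbit is the required chain. If $l=j$, Step 1 shows that the orbit converges to a point $\mathbf u$ with $\|\mathbf u-\mathbf v\|<\varepsilon'$. Since $\mathbf v\notin\mathcal U$, this point is not a local minimizer. Some $\mathbf u'$ within $\delta/2$ of $\mathbf u$ therefore has $V(\mathbf u')<V_j$, which forces $j\ge2$. Follow the orbit until it is close to $\mathbf u$, jump to $\mathbf u'$, and then follow the orbit of $\mathbf u'$. Its limiting value is at most $V_{j-1}$, which proves the claim.

**Step 4: The noise realizes these chains.** By continuity, each chain still ends in $\{V<M_{j-1}\}$ if its starting point and increments are perturbed slightly. The sets $\{V\le M_j\}\setminus\mathcal U$ are compact. So finitely many increment sequences, of length at most some $N$, and one tolerance $\eta>0$ serve all starting points. These choices do not depend on $T_0$.

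With $C$ from (8), take $T_*$ so large that (C.1) holds and $C\varpi\bar\Delta\le\eta/3$ for $T_0\ge T_*$. By (8), a round realizes a prescribed increment $\mathbf d_k$ to within $\eta$ whenever

$$C\sigma_r\le\eta/3\quad\text{and}\quad\|\theta\sigma\mathbf Q^{-1}\mathbf D\boldsymbol\xi_{r+1}-\mathbf d_k\|\le\eta/3 .$$

For fixed $T_0$, this event has positive probability and is independent of the past. Hence there is $\pi_0>0$ such that, whenever $\mathbf v_r\notin\mathcal U$, the level drops within $N$ rounds with conditional probability at least $\pi_0$.

The level can drop at most $J$ times. By the conditional Borel–Cantelli lemma, $\mathbf v_r\in\mathcal U$ for all large $r$, almost surely. Lemma 1 and (C.1) then give $\mathrm{dist}(\hat{\mathbf x}_{r+1},\mathcal M)\le\varepsilon$. ∎

## D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* (i) On $\mathcal R$, let $\mathbf M=\mathbf Q\mathbf D^{-1}\succ0$. Then $\Gamma(\mathbf v)=\mathbf v-\mathbf M^{-1}\nabla V(\mathbf v)$.

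The function $\Phi-\frac12\|\cdot\|^2_{\mathbf H-\beta\rho\mathbf I}$ is convex. So both $\Phi^*$ and $\frac12\|\cdot\|^2_{(\mathbf H-\beta\rho\mathbf I)^{-1}}-\Phi^*$ are convex. By (B.1), almost everywhere on $\mathcal R$,

$$\mathbf Q-\mathbf Q(\mathbf H-\beta\rho\mathbf I)^{-1}\mathbf Q\preceq\nabla^2V\preceq\mathbf Q .$$

Consider a joint eigenspace on which $\mathbf D=\ell\in[1-\lambda_2,1-\lambda_n]$ and $\mathbf H=a\ge m$. Relative to $\mathbf M$, the upper bound equals $\ell$ and the lower bound equals

$$\ell\,\frac{\theta\ell a-\beta\rho}{a-\beta\rho}.$$

This expression is positive and increasing in $\ell$. It is nondecreasing in $a$ because $\theta\ell<1$. The Jacobian of $\Gamma$ is therefore self-adjoint for the $\mathbf M$-inner product, with spectrum in $[-\vartheta,\vartheta]$. Since $\Gamma$ is Lipschitz, it is a $\vartheta$-contraction in the $\mathbf M$-norm. It fixes $\mathbf 0$.

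Put $U_r=\|\mathbf v_r\|_{\mathbf M}+\sqrt\varpi\,\Delta_r$. Proposition 1 gives

$$U_{r+1}\le(\vartheta+C\sqrt\varpi)U_r+C\sigma,\qquad\|\hat{\mathbf x}_{r+1}-\mathbf x^*\|\le C(U_r+\sigma).$$

The claim follows once $C\sqrt\varpi\le(1-\vartheta)/2$.

(ii) Take $b_i=\frac\omega2(\mathbf 1+\beta\rho H^{-1}\mathbf 1)$ for all $i$, so that $x^*=\frac\omega2\mathbf 1$. On the box $(0,\omega)^{nd}$, the function $\Psi$ is quadratic. Let $We=\lambda_2e$ and $Hu=mu$ with unit vectors $e,u$. The second derivative of $\Psi$ along $e\otimes u$ is $\theta(1-\lambda_2)m-\beta\rho<0$. The box, which is centered at $\mathbf x^*$, therefore contains no local minimizer. ∎

*Proof of Corollary 1.* Suppose that two clients $i\ne j$ satisfy $0<|x_{ik}|,|x_{jk}|<\omega$. Moving these entries in opposite directions preserves $\bar x$. The second derivative of $\Psi$ along this move is at most $2[\theta(1-\lambda_n)L-\beta\rho]<0$, a contradiction.

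Next, $t\mapsto\Psi(t\mathbf x)$ is differentiable at $t=1$, with derivative zero. Since $uh_0'(u)\ge0$ for $u\ne0$,

$$\theta\,\mathbf x^\top\mathbf D\mathbf H\mathbf x\le n\,\bar x^\top H(b-\bar x)\le\frac n4\|b\|_H^2 .$$

If no client has $|x_{ik}|\ge\omega$, then at most one of these entries is nonzero, and $|\bar x_k|<\omega/n$. Otherwise, stationarity in such an entry gives $\partial_kf(\bar x)=-\theta(\mathbf D\mathbf H\mathbf x)_{ik}$. The diagonal entries of $\mathbf D\mathbf H\succeq0$ are at most $L$. The Cauchy–Schwarz inequality therefore gives

$$|\partial_kf(\bar x)|^2\le\theta^2L\,\mathbf x^\top\mathbf D\mathbf H\mathbf x\le\frac{n\theta L}4\|b\|_H^2 .$$

This proves (11). The last claim follows from $|\partial_kf(x^*)|=\beta\rho(\omega-|x_k^*|)$ and $L$-smoothness. ∎

## E. Proof of Theorem 3

**Step 1: Linearization.** Let $H_i$ be the block of $\nabla^2f_i(x^*)$ on the free coordinates, and let $G=\mathrm{diag}(\beta h_0''(x_k^*))$ on those coordinates. The derivative of the proximal map is zero on the pinned coordinates and $(I+\alpha G)^{-1}$ on the free ones.

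Perturbations whose pinned model coordinates vanish form an invariant subspace. On it, the free coordinates of all variables evolve autonomously. It suffices to find an eigenvalue larger than one for this reduced system.

From now on, $\mathbf D$ and $\mathcal R$ refer to the free coordinates. Put $\mathbf H=\mathrm{diag}(H_1,\dots,H_n)$ and $\mathbf G=I_n\otimes G$. Lemma A.2 applies to this pair and defines $R$, $P$ and $S_k$. Note that $\mathbf G$ commutes with $\mathbf D$, although $\mathbf H$ need not.

Shift time so that mixed iterates occur at multiples of $T_0$. The reduced system is

$$R\hat{\mathbf x}^t=\mathbf x^{t-1}-\alpha(\boldsymbol\nu^{t-1}+\mathbf c^{t-1}),\qquad\mathbf x^t=\hat{\mathbf x}^t+\mathbf p^t,\qquad\mathbf c^t=\mathbf c^{t-1}+\mathbf q^t,$$

together with the momentum recursions for $\mathbf g^t=\mathbf H\mathbf x^t$. The inputs $\mathbf p^t,\mathbf q^t$ vanish unless $T_0$ divides $t$, in which case

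$$\mathbf p^t=-\mathbf D\hat{\mathbf x}^t,\qquad\mathbf q^t=-\mathbf D(\boldsymbol\nu^t+\mathbf c^{t-1}). \tag{E.1}$$

**Step 2: A symmetric eigenvalue condition.** First ignore (E.1), and apply a single input $(\mathbf p,\mathbf q)$ at time zero to the system at rest. The momentum filter has transfer function $F$. So the $z$-transform of the model sequence is $P(z)^{-1}[zR\mathbf p-\alpha\mathbf q/(1-z^{-1})]$. For $k\ge0$, this gives

$$\mathbf x^k=S_kR\mathbf p-\alpha\sum_{l<k}S_l\mathbf q,$$

$$\boldsymbol\nu^k+\mathbf c^k+\mathbf G\mathbf x^k=\frac1\alpha R(\mathbf x^k-\mathbf x^{k+1})=\frac1\alpha R(S_k-S_{k+1})R\mathbf p+RS_k\mathbf q .$$

Now fix $\zeta>1$ and apply the inputs $\zeta^r(\mathbf p,\mathbf q)$ at times $rT_0$, for all $r\in\mathbb Z$. The single-input responses are bounded, so their superposition converges. Define the symmetric matrices

$$A=\sum_{k\ge1}\zeta^{-k}S_{kT_0},\qquad B=\alpha\sum_{k\ge1}\zeta^{-k}\sum_{l<kT_0}S_l,$$

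$$\Theta=\theta\mathbf H+\frac1\alpha\sum_{k\ge1}\zeta^{-k}R(S_{kT_0}-S_{kT_0+1})R .$$

The superposed solution satisfies

$$\hat{\mathbf x}^0=AR\mathbf p-B\mathbf q,\qquad\boldsymbol\nu^0+\mathbf c^{-1}+\mathbf G\hat{\mathbf x}^0=\Theta\mathbf p+RA\mathbf q,$$

where the term $\theta\mathbf H\mathbf p$ comes from the input at time zero. Condition (E.1) is thus equivalent to

$$\mathbf p=-\mathbf D(AR\mathbf p-B\mathbf q),\qquad\mathbf q+\mathbf G\mathbf p=-\mathbf D(\Theta\mathbf p+RA\mathbf q).$$

These equations say that $(\mathbf p,\mathbf q)$ lies in the kernel of the symmetric operator associated with the following quadratic form on $\mathcal R\times\mathcal R$:

$$\mathcal S_\zeta(\mathbf p,\mathbf q)=\mathbf p^\top(\Theta+\mathbf D^{-1}\mathbf G)\mathbf p+2\mathbf p^\top(\mathbf D^{-1}+RA)\mathbf q-\mathbf q^\top B\mathbf q .$$

A nonzero kernel vector gives a nonzero solution that is multiplied by $\zeta$ in every round. It remains to show that $\mathcal S_\zeta$ is degenerate for some $\zeta>1$.

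**Step 3: Counting negative eigenvalues.** Let $N=\dim\mathcal R$. As $\zeta\to\infty$, we have $A,B\to0$. The limiting form is nondegenerate and vanishes on $\{\mathbf 0\}\times\mathcal R$, so it has exactly $N$ negative eigenvalues. The same holds for $\mathcal S_\zeta$ when $\zeta$ is large.

As $\zeta\downarrow1$, the matrices $A$ and $\Theta$ converge, while $(\zeta-1)B\to(\mathbf H+\mathbf G)^{-1}\succ0$. Take unit vectors with $We=\lambda_2e$ and $Gu=-\beta\rho_*u$, and put $\mathbf p_0=e\otimes u$. By (A.4) and (12),

$$\lim_{\zeta\downarrow1}\mathbf p_0^\top(\Theta+\mathbf D^{-1}\mathbf G)\mathbf p_0\le\theta L+\frac4{\alpha T_0}-\frac{\beta\rho_*}{1-\lambda_2}<0 .$$

The cross term of $\mathcal S_\zeta$ stays bounded, and the smallest eigenvalue of $B$ tends to infinity. For $\zeta$ near one, the form is therefore negative definite on $\mathrm{span}(\mathbf p_0)\times\mathcal R$, and has at least $N+1$ negative eigenvalues. By continuity, it is degenerate at some $\zeta\in(1,\infty)$. ∎

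## F. Proof of Corollary 2

The split (13) satisfies Assumption 1 with $(m,\rho)$ replaced by $(\kappa,0)$. It also preserves Assumption 2. Part (i) is therefore a case of Theorem 2(i).

For (ii), define $\mathbf H$ and $\mathbf G$ as in Appendix E, but for the new split and on the same free coordinates. Now $\kappa\mathbf I\preceq\mathbf H\preceq L\mathbf I$ and $\mathbf G\succeq0$. The local equilibrium is differentiable in the correction near $\mathbf c^*$. A perturbation with free part $\mathbf c$ leaves the pinned model coordinates unchanged, and moves the free ones by $\mathbf x=-(\mathbf H+\mathbf G)^{-1}\mathbf c$ to first order.

By Lemma A.1, the Jacobian of the round map differs by $\mathcal O(\varpi)$ from that of the map which jumps to the local equilibrium and then communicates. The latter map depends only on the correction. Its nonzero eigenvalues are therefore those of its action on the correction, which is block triangular.

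The pinned block is $\mathbf W$ restricted to $\mathcal R$, with spectral radius $\lambda<1$. By (4), the free block is

$$\mathbf c\mapsto\mathbf c-\mathbf D[\mathbf c+\mathbf H(\mathbf I-\theta\mathbf D)\mathbf x]=\mathbf c-\mathbf Z(\mathbf H+\mathbf G)^{-1}\mathbf c,\qquad\mathbf Z=\mathbf D\mathbf G+\theta\mathbf D\mathbf H\mathbf D .$$

The symmetric matrix $\mathbf Z$ is positive definite on $\mathcal R$ and zero on $\mathcal R^\perp$. Since $\|\mathbf D\|<2$ and $\theta\le\kappa/(2L)$,

$$\mathbf Z\prec2\mathbf G+4\theta L\mathbf I\preceq2(\mathbf H+\mathbf G).$$

The eigenvalues of $\mathbf Z(\mathbf H+\mathbf G)^{-1}$ on $\mathcal R$ thus lie in $(0,2)$. The limiting Jacobian has spectral radius less than one, and so does the Jacobian of the round map for all sufficiently large $T_0$. ∎
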